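# Unlearnable Examples Against Every Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlearnable examples are training points that their owner perturbs slightly before publication, so that models trained on them are useless. Existing constructions target particular training procedures, and it has been argued that no perturbation can withstand a learner designed after the data are released. We determine when one can. For every feature distribution and every prior over binary concepts, we construct a protector that sees only its dataset, keeps all labels, and holds every learner to within $\gamma$ of the accuracy attainable from the labels alone. The learner may know the protector and have unlimited computation. We bound the necessary distortion from above and below by the concentration of the feature distribution. Vanishing distortion is possible exactly for Lévy families. For $m$ Gaussian examples in any dimension, the optimal distortion is $\sqrt{(\ln m)/2}+O_\gamma(1)$, and its worst-case dependence on $\gamma$ is $1/\gamma$ up to a factor $\sqrt{\ln(1/\gamma)}$. The results are information-theoretic.

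**Keywords:** Unlearnable examples, Data poisoning, PAC learning, Concentration of measure, Optimal transport

## 1 Introduction

A data owner may wish to publish labeled examples without allowing others to train on them. *Unlearnable examples* pursue this goal by moving each feature vector a short distance and leaving its label intact (Shan et al., 2020; Huang et al., 2021; Fowl et al., 2021). Most constructions fix a training procedure $\mathcal A$ and approximately solve, directly or through a proxy objective,

$$
\max_{X'}\ \operatorname{error}\big(\mathcal A(X',Y)\big)\qquad\text{subject to}\quad \|x_i'-x_i\|\le\Delta,\quad i=1,\dots,m. \tag{1}
$$

A solution of (1) falls short of a guarantee for three reasons. First, the attacker chooses its procedure after publication. Second, an attacker who knows the perturbation rule may undo it, or read information from the perturbation itself. Third, the objective involves the true concept, which the owner knows only through the dataset. Radiya-Dixit et al. (2022) and Hönig et al. (2025) broke deployed protections and argued that the attacker's second move is decisive. Wang et al. (2025) sought a provable limit on the attacker's accuracy, and obtained one for a certified set of model parameters. To our knowledge, the general question has remained open:

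> When can a dataset be perturbed once so that no learner can use it, and how large must the perturbation be?

We answer it using an idea from the analysis of federated learning by Zhang et al. (2023). They measure a distortion by the number of samples it forces on an attacker, and they bound that number through concentration of measure. A learner with $m$ samples cannot resolve events of probability much below $1/m$. In a normal Lévy family, an event of probability $1/m$ lies within distance $O(\sqrt{\ln m})$ of most of the space. Following Diochnos et al. (2019), they apply this to the error region of the attacker's classifier. The conclusion concerns *adversarial* risk, and it allows the classifier to be almost perfect on clean inputs.

We apply concentration to the conditional law of each *training* example instead. This lets us replace (1) by

$$
\min\ \Delta\qquad\text{subject to}\quad \operatorname{accuracy}\big(\mathcal A(X',Y)\big)\le \text{baseline}+\gamma\quad\text{for every }\mathcal A, \tag{2}
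$$

where accuracy is measured on clean data. Our contributions are as follows.

- We construct a protector for (2) for every feature distribution and every prior. Its distortion does not depend on the complexity of the concepts (Theorem 4.1).
- For the attacker, we show that distortion $\Delta$ on Gaussian features forces $\exp((2-o(1))\Delta^2)$ samples (Theorem 4.2). The constant $2$ is optimal.
- For the protector, we prove lower bounds arising from the size of the dataset and from ignorance of the concept. We also show that knowledge of the prior cannot be dropped (Theorems 5.1 and 5.2).
- We combine these bounds into a trade-off between distortion, leakage and sample size (Theorems 5.3 and 5.4), and characterize the distributions that admit vanishing distortion (Corollary 6.1).

Section 2 gives the model and an overview. Section 3 discusses earlier work. Sections 4 and 5 treat the attacker and the protector, and Section 6 draws consequences. The proofs are in the appendices.

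## 2 Preliminary

### 2.1 Learning scenario setting

Features lie in a closed convex set $\mathcal X\subseteq\mathbb R^d$ with a norm $\|\cdot\|$, and have distribution $\mu$. For Gaussian features the norm is Euclidean. A *concept* is a measurable function $c:\mathcal X\to[-1,1]$. An example consists of $x\sim\mu$ and a label $y\in\{-1,1\}$ with $\mathbb E[y\mid x]=c(x)$, so both deterministic and noisy labels are covered. Background knowledge is represented by an arbitrary prior $\pi$ on concepts.

Publication has three steps.

- A concept $c\sim\pi$ is drawn and shown to nobody.
- The protector receives $m$ independent examples $S=(X,Y)$, where $X=(x_1,\dots,x_m)$ and $Y=(y_1,\dots,y_m)$.
- Using $S$ and private randomness, it computes $X'\in\mathcal X^m$ and publishes $(X',Y)$.

The protector has *budget* $\Delta$ if $\max_i\|x_i'-x_i\|\le\Delta$ always holds. Its rule may depend on $\mu$, $\pi$ and $m$.

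### 2.2 Threat model

The attacker knows $\mu$, $\pi$ and the protector's rule, and has unlimited computation.

- **Training phase.** It maps $(X',Y)$ to a classifier by any randomized procedure. This includes denoising, adversarial training and exact Bayesian inference.
- **Test phase.** The classifier is evaluated on a fresh, unperturbed example labeled by $c$.

The labels are published unchanged, so we measure the attacker against the best learner that sees only $Y$.

### 2.3 Main Results

1. **Q:** Can one perturbation defeat all learners?

   **A:** Yes. Up to constants that depend on $\gamma$, the budget is governed by the largest distance between a set of probability $1/2$ and a set of probability $1/m$. See Theorem 4.1.

2. **Q:** How many samples does the attacker need?

   **A:** For Gaussian features and fixed $\gamma$, budget $\Delta$ protects $\exp((2+o(1))\Delta^2)$ examples for every prior. For some priors it protects no more. See Theorems 4.2 and 5.4.

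3. **Q:** What must the protector know?

   **A:** It need not know the concept, although this ignorance can cost a budget of order $1/\gamma$. It must know the prior if the budget is to be independent of the dimension. See Theorem 5.2.

4. **Q:** Is concentration of measure necessary?

   **A:** Yes. The same quantity bounds the budget from below. See Theorem 5.1 and Corollary 6.1.

## 3 Related Work

### 3.1 Unlearnable examples

Tao et al. (2021) model the perturbation as a move in an $\infty$-Wasserstein ball and bound clean risk by adversarial risk on the perturbed data. This justifies adversarial training when a robust classifier exists. It is compatible with our results, because concentration rules out robust classifiers at the relevant radius. Sadasivan et al. (2023) analyze a convolutional perturbation on Gaussian mixtures. The certificate of Wang et al. (2025) covers a region of parameter space. None of these guarantees covers arbitrary learners and arbitrary concepts.

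### 3.2 Concentration of measure and optimal transport

Mahloujifar et al. (2019) use concentration to poison a given learner by replacing training examples, with knowledge of the labeled distribution. Bhagoji et al. (2019) and García Trillos et al. (2023) transport known class distributions toward one another to bound adversarial risk. Gordaliza et al. (2019) use a similar repair to remove an observed sensitive attribute. These works contain the idea of making two or more *known* distributions indistinguishable, which our decoy construction also uses. Our couplings are built one example at a time, as in Marton (1996).

### 3.3 Privacy against inference

Du Pin Calmon and Fawaz (2012) study releases that conceal a correlated secret. Basciftci et al. (2016) show that a mechanism which observes the secret can outperform one which does not. Our protector is of the second kind, and this is the main difficulty.

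To overcome it we use Maurey's averaging argument (Pisier, 1981), the stability of Gibbs sampling (McSherry and Talwar, 2007; Xu and Raginsky, 2017), and a variational argument in the spirit of the pinning lemma (Montanari, 2008).

## 4 On the Learnability of the Attacker

### 4.1 Upper Bound for Leakage

**Definition 4.1 (Leakage).** Let $\operatorname{Acc}(V)$ be the largest probability of correctly labeling a fresh example, over all learners that observe $V$. The probability includes the draw of $c$. The leakage of a release $X'$ is

$$\operatorname{Leak}(X')=\operatorname{Acc}(X',Y)-\operatorname{Acc}(Y).$$

**Remark:** Suppose that every concept gives the two labels equal probability, and that $\pi$ is invariant under $c\mapsto-c$. Then $\operatorname{Acc}(Y)=1/2$, and leakage $\gamma$ means that no learner beats random guessing by more than $\gamma$.

**Definition 4.2 (Concentration Radius).** For $0<b\le1$, let

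$$s(b)=s_\mu(b)=\sup\{\operatorname{dist}(A,A'):\ \mu(A)\ge 1/2,\ \mu(A')\ge b\},$$

where $A,A'$ are Borel sets. The function $s$ is finite and nonincreasing.

From now on $0<\gamma\le1/4$, and $K=\lceil25/\gamma^2\rceil$ unless stated otherwise.

**Theorem 4.1 (Upper Bound for Leakage).** *For every $\mu$, every prior $\pi$ and every $m$, there is a protector with leakage at most $\gamma$ and budget*

$$\Delta=\frac12\,s\Big(\frac1{K^4m}\Big)+7\,s\big(K^{-7K}\big).$$

The second term does not depend on $m$. The protector has four steps.

- **Surrogate.** Train a randomized predictor $g$ whose law is insensitive to any one example. It is chosen so that $O(m/K^2)$ further nats of information about the concept cannot substantially improve it.
- **Mask.** Draw $K$ concepts, called *replicas*, from the posterior. Their average approximates the Bayes predictor. Move $X$ to a nearby $U$ that carries only $O(m/K^2)$ nats about the replicas.
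- **Decoys.** Couple the dataset with $K-1$ alternative datasets that have the same labels and independent surrogates. Arrange that all $K$ lie near a common center $Z$, which does not reveal which one is real.
- **Release.** Publish a fresh draw from the conditional law of $Z$ given $(Y,g,U)$.

The mask alone leaves a few examples untouched, and those could reveal a simple concept. The decoys alone hide $g$, but the data might support a better predictor than $g$. The final draw inherits both protections. Appendix B gives the proof.

### 4.2 PAC Sample Complexity Lower Bound of the Attacker

**Assumption 4.1 (Normal Concentration).** $s(b)\le\sqrt{2\ln(1/b)}$ for all $0<b\le1$.

By Gaussian isoperimetry (Ledoux, 2001), this holds for $N(0,I_d)$ in every dimension. It passes to images under $1$-Lipschitz maps, including the uniform distribution on $[0,1]^d$. After rescaling, it covers any Lipschitz generative model with Gaussian input.

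**Theorem 4.2 (Lower Bound for the Attacker).** *Let Assumption 4.1 hold, and put*

$$\kappa=27\sqrt{K\ln K}=O\big(\gamma^{-1}\sqrt{\ln(1/\gamma)}\big).$$

*If $\Delta\ge\kappa$ and $m\le\exp\big(2(\Delta-\kappa)^2\big)$, then every prior admits a protector with budget $\Delta$ and leakage at most $\gamma$.*

**Remark:** A Gaussian feature vector has norm about $\sqrt d$. For fixed $\gamma$ and $m=e^{o(d)}$, the relative change to each example therefore tends to zero.

## 5 On the Distortion of the Protector

### 5.1 On the Price of Unlearnability

The first lower bound comes from examples that lie too far from the opposite class to be disguised.

**Theorem 5.1 (Price of Sample Size).** *Let $\mu$ have no atoms, and let $\Delta<\frac12s(1/m)$. There is a prior on two deterministic concepts for which every protector with budget $\Delta$ has leakage greater than $1/4$.*

The next bounds come from what the protector does not know. We say that a protector has *mean-square budget* $\Delta$ if $\frac1m\sum_i\mathbb E\|x_i'-x_i\|^2\le\Delta^2$. This is weaker than having budget $\Delta$.

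**Theorem 5.2 (Price of Ignorance).** *Let $\mu=N(0,I_d)$.*

*(a) If $d=m\lceil30(\Delta+1)\rceil^2$, there is a prior on halfspaces for which every protector with mean-square budget $\Delta$ has leakage at least $1/(250(\Delta+1))$.*

*(b) Fix any one protector with budget $\Delta\le\frac1{200}\sqrt{d/m}$. There is a prior on two halfspaces for which its leakage exceeds $1/4$.*

### 5.2 Trade-off Between Distortion, Leakage and Sample Size for General Distributions

**Definition 5.1 (Critical Budget).** Let $\Delta^*_\mu(m,\gamma)$ be the infimum of those $\Delta$ for which every prior admits a protector with budget $\Delta$ and leakage at most $\gamma$.

Theorems 4.1 and 5.1 give our main trade-off.

**Theorem 5.3 (Trade-off for General Distributions).** *For every $\mu$ without atoms,*

$$\frac12\,s\Big(\frac1m\Big)\ \le\ \Delta^*_\mu(m,\gamma)\ \le\ \frac12\,s\Big(\frac1{K^4m}\Big)+7\,s\big(K^{-7K}\big).$$

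### 5.3 Trade-off Analysis for Gaussian Features

**Theorem 5.4 (Trade-off for Gaussian Features).** *Let $\mu=N(0,I_d)$.*

*(a) In every dimension,*

$$\sqrt{\tfrac12\ln m}-1\ \le\ \Delta^*_\mu(m,\gamma)\ \le\ \sqrt{\tfrac12\ln m}+\kappa .$$

*For every $m$, the supremum of $\Delta^*_\mu(m,\gamma)$ over $d$ is also at least $\frac1{250\gamma}-1$.*

*(b) For all $d$, $m$ and $\pi$, leakage at most $\gamma$ is achievable with mean-square budget $1/\gamma$. The published features can be taken to be i.i.d. standard Gaussians, independent of the labels. As $\gamma\to0$, the order $1/\gamma$ is optimal.*

## 6 Discussions

**Implications for the choice of data.** A sequence of distributions $(\mu_n)$ is a *Lévy family* if $s_{\mu_n}(b)\to0$ for every $b>0$. Zhang et al. (2023) take concentration as a hypothesis. For unlearnable examples, the two sides of Theorem 5.3 show that it is the exact condition.

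**Corollary 6.1 (Characterization of Unlearnability).** *Let $(\mu_n)$ be distributions without atoms. Then $\Delta^*_{\mu_n}(m,\gamma)\to0$ for all fixed $m$ and $\gamma$ if and only if $(\mu_n)$ is a Lévy family.*

**Implications for protection against future attackers.** A future attacker may have a better algorithm, or it may have better background knowledge. Theorem 4.1 shows that the first advantage can be neutralized. Theorem 5.2(b) shows that the second cannot be neutralized in general with a budget independent of the dimension. An attacker with additional clean data or a private pretrained model has the second advantage, so the warning of Radiya-Dixit et al. (2022) stands in that setting.

## 7 Conclusion and Future Work

We have characterized when a dataset can be protected against all learners that share the protector's prior. For Gaussian features and fixed $\gamma$, the optimal budget is determined up to an additive constant.

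Three questions remain. Our protector uses posterior sampling and exact couplings, and we do not give an efficient implementation. In Theorem 5.4(a), the upper and lower bounds differ by a factor $\sqrt{\ln(1/\gamma)}$ in their dependence on $\gamma$. Finally, we have treated only binary labels.

## Appendix A. Notations

| Notation | Meaning |
|---|---|
| $\mathcal C$ | the set of all concepts, a closed convex subset of $L^2(\mu)$ |
| $\Vert F\Vert_\mu$ | $(\mathbb E\int F^2\,d\mu)^{1/2}$, for a random function $F$ |
| $S_{-i}$, $x_{-i}$ | the dataset and the features with index $i$ removed |
| $x_{<i}$ | the features $x_1,\dots,x_{i-1}$ |
| $I$, $\mathrm{KL}$ | mutual information and relative entropy, in nats |
| $s_0$ | $s(K^{-7K})$ |
| $r(B,\delta)$ | $s(1/(2B))+s(\delta/B)$ |

All spaces are Polish, so conditional laws exist, and we fix a jointly measurable version of $(c,x)\mapsto c(x)$. The admissible couplings of two laws used below form nonempty compact sets, and we choose among them by measurable selection.

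Conditional expectation is an orthogonal projection for $\|\cdot\|_\mu$. Since $\operatorname{Acc}(V)=\frac12+\frac12\mathbb E\int|\mathbb E[c\mid V]|\,d\mu$, we have

$$\operatorname{Leak}(X')\le\tfrac12\big\|\mathbb E[c\mid X',Y]-\mathbb E[c\mid Y]\big\|_\mu. \tag{3}$$

If $F_1,\dots,F_K\in\mathcal C$ are conditionally i.i.d. given $V$, expanding the square gives Maurey's bound

$$\Big\|\frac1K\sum_kF_k-\mathbb E[F_1\mid V]\Big\|_\mu\le K^{-1/2}. \tag{4}$$

## Appendix B. Analysis for Theorem 4.1

Our choice of $K$ gives $K\ge400$. Lemmas B.3–B.5 and B.6(a) need only $K\ge2$.

### B.1 Couplings from concentration

**Lemma B.1 (Strassen, 1965).** *For probability measures $\nu,\nu'$ on $\mathcal X$ and $r\ge0$, the minimum of $\Pr[\|x-x'\|>r]$ over all couplings equals*

$$\sup_{A\text{ closed}}\big[\nu(A)-\nu'(A^r)\big],\qquad A^r=\{x:\operatorname{dist}(x,A)\le r\}.$$

**Lemma B.2.** *Let $\nu,\nu'$ have densities $f,f'$ with respect to $\mu$. For $B\ge1$ and $0<\delta<1$, they have a coupling with*

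$$\Pr[\|x-x'\|>r(B,\delta)]\le\delta+\nu(f>B)+\nu'(f'>B).$$

*Proof.* We first show that sets $A,A'$ of measures at least $a,b$ have distance $D\le s(a)+s(b)$. Let $M$ be a median of $\phi=\operatorname{dist}(\cdot,A)$. The set $\{\phi\ge M\}$ has distance at least $M$ from $A$, and $\{\phi\le M\}$ has distance at least $D-M$ from $A'$. Both have measure at least $1/2$. Hence $M\le s(a)$ and $D-M\le s(b)$.

Now put $r=r(B,\delta)$, take a closed set $A$, and let $A'=\mathcal X\setminus A^r$. With $p=\min\{1,B\mu(A)\}$ and $p'=\min\{1,B\mu(A')\}$,

$$\nu(A)-\nu'(A^r)\le (p+p'-1)+\nu(f>B)+\nu'(f'>B).$$

Suppose that $p+p'-1>\delta$. Then both $p$ and $p'$ exceed $\delta$, and one of them exceeds $1/2$. So one of $A,A'$ has measure above $1/(2B)$ and the other has measure above $\delta/B$. These strict inequalities persist for a suitable compact subset of $A'$, whose distance from $A$ exceeds $r$. This contradicts the first paragraph. Lemma B.1 completes the proof. ∎

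The next lemma produces the factor $1/2$ in Theorem 4.1. It arranges that at most one of $K$ points is far from the others.

**Lemma B.3 (Common Center).** *Let $\nu_1,\dots,\nu_K\le B\mu$ be probability measures, and let $0<\delta<1$. There are jointly distributed $x^1,\dots,x^K,z\in\mathcal X$ with $x^j\sim\nu_j$ and*

$$\Pr\Big[\max_j\|x^j-z\|>\tfrac12r(KB,\delta)+r(B,K^{-2})\Big]\le\delta.$$

*Proof.* Draw $\xi\sim\mu$, and use Lemma B.2 to couple it with each $\xi^j\sim\nu_j$. The event $G$ that $\|\xi^j-\xi\|\le r(B,K^{-2})$ for all $j$ has probability at least $1-1/K$.

Let $\mu'$ and $\nu_j'$ be the laws of $\xi$ and $\xi^j$ given $G$. Then $\mu'\le2\mu\le KB\mu$ and $(1-1/K)\nu'_j\le\nu_j$. Consequently

$$\nu_j''=K\nu_j-(K-1)\nu_j'$$

is a probability measure bounded by $KB\mu$.

Draw $(\xi,\xi^1,\dots,\xi^K)$ conditioned on $G$, and draw an independent uniform index $l$. Set $x^j=\xi^j$ for $j\ne l$. Draw $x^l\sim\nu_l''$, coupled with $\xi\sim\mu'$ by Lemma B.2 with parameters $(KB,\delta)$. Each $x^j$ then has law $(1-1/K)\nu_j'+\nu_j''/K=\nu_j$.

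Set $z=(\xi+x^l)/2$. With probability at least $1-\delta$, both $\xi$ and $x^l$ lie within $\frac12r(KB,\delta)$ of $z$. Every other $x^j$ lies within $r(B,K^{-2})$ of $\xi$. ∎

### B.2 The surrogate

For a random element $h$ of $\mathcal C$, jointly distributed with $c\sim\pi$, define

$$J(h)=\frac14\|h-c\|_\mu^2+\frac KmI(h;c).$$

Let $J^*\le1/4$ be the infimum over all such joint laws. Fix $h_0$ with $J(h_0)\le J^*+1/K$. Let $Q$ be the law of $h_0$, and let $Q^c$ be its conditional law given $c$.

Put $\ell(g;x,y)=(g(x)-y)^2/4\in[0,1]$. For a list $T$ of examples, define the Gibbs law

$$Q_T(dg)\ \propto\ \exp\Big(-\frac1K\sum_{(x,y)\in T}\ell(g;x,y)\Big)\,Q(dg).$$

The surrogate is a draw $g\sim Q_S$. The definition gives

$$e^{-1/K}\le dQ_S/dQ_{S_{-i}}\le e^{1/K}. \tag{5}$$

**Lemma B.4.** *For every random variable $V$ jointly distributed with $(g,c)$,*

$$\big\|\mathbb E[c\mid g,V]-g\big\|_\mu^2\le\frac{12}K+\frac{4K}m\,I(V;c\mid g).$$

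*Proof.* Let $L_S$ be the average of $\ell$ over $S$, and let $L_c$ be its expectation under $c$. Then $L_c(g)$ equals $\frac14\int(g-c)^2d\mu$ plus a term depending only on $c$.

By the Gibbs variational principle, $Q_S$ minimizes $\int L_S\,dR+\frac Km\mathrm{KL}(R\|Q)$ over laws $R$. We compare with $R=Q^c$, take expectations, and use $I(g;c)\le I(g;S)\le\mathbb E\,\mathrm{KL}(Q_S\|Q)$. This yields

$$\mathbb EL_S(g)+\frac KmI(g;c)\le\mathbb EL_c(h_0)+\frac KmI(h_0;c).$$

Let $S^{(i)}$ be $S$ with example $i$ replaced by a fresh example from $c$. By (5), $Q_S$ and $Q_{S^{(i)}}$ are within total variation distance $1-e^{-2/K}\le2/K$. Therefore

$$\mathbb E[L_c(g)-L_S(g)]=\frac1m\sum_i\mathbb E\int\ell(\cdot\,;x_i,y_i)\,d(Q_{S^{(i)}}-Q_S)\le\frac2K.$$

The two displays give $J(g)\le J^*+3/K$.

Set $h=\mathbb E[c\mid g,V]\in\mathcal C$. Then $I(h;c)\le I(g;c)+I(V;c\mid g)$, and orthogonality gives $\|h-c\|_\mu^2=\|g-c\|_\mu^2-\|h-g\|_\mu^2$. Hence

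$$J^*\le J(h)\le J^*+\frac3K-\frac14\|h-g\|_\mu^2+\frac KmI(V;c\mid g).$$

Rearranging proves the lemma. ∎

### B.3 Masking the replicas

Given $S$, draw $c_1,\dots,c_K$ from the posterior $\pi(\cdot\mid S)$, independently of one another and of $(c,g)$. Each $(c_k,S,g)$ has the same law as $(c,S,g)$. Put $W=(Y,g,c_1,\dots,c_K)$.

**Lemma B.5.** *The law of $x_i$ given $(W,x_{<i})$ has a density $f_i$ with respect to $\mu$, and $\mathbb E f_i(x_i)^{1/K}\le3$.*

*Proof.* Condition on $S_{-i}$, under which $x_i\sim\mu$. Let $p(x,y)=\Pr[y_i=y\mid x_i=x,S_{-i}]$, and put $\omega=(y_i,g,c_1,\dots,c_K)$. As a reference law for $\omega$, take

$$\mathrm{Unif}\{-1,1\}\otimes Q_{S_{-i}}\otimes\pi(\cdot\mid S_{-i})^{\otimes K}.$$

Bayes' rule bounds the density of $\pi(\cdot\mid S)$ with respect to $\pi(\cdot\mid S_{-i})$ by $1/p(x_i,y_i)$. Together with (5), this shows that $\omega$ has, given $x_i=x$, a density

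$$a(x,\omega)\le2e^{1/K}p(x,y_i)^{-(K-1)}.$$

The marginal density of $\omega$ is $\bar a(\omega)=\int a(x,\omega)\,d\mu(x)$. So $x_i$ has density $F_i(x)=a(x,\omega)/\bar a(\omega)$ given $(W,x_{-i})$.

We have $\mathbb E[1/\bar a(\omega)]\le1$. Since there are two labels, we also have $\mathbb E[1/p(x_i,y_i)]\le2$. Hölder's inequality gives

$$\mathbb EF_i(x_i)^{1/K}\le(2e^{1/K})^{1/K}\,2^{(K-1)/K}=2e^{1/K^2}\le3.$$

Finally, $f_i(x)=\mathbb E[F_i(x)\mid W,x_{<i}]$. By Jensen's inequality,

$$\mathbb Ef_i(x_i)^{1/K}=\mathbb E\!\int\! f_i^{1+1/K}d\mu\le\mathbb E\!\int\! F_i^{1+1/K}d\mu=\mathbb EF_i(x_i)^{1/K}\le3. \qquad ∎$$

For $i=1,\dots,m$, couple $f_i\mu$ with $\mu$ by Lemma B.2, with $B=K^{6K}$ and $\delta=K^{-6}$. For these values $r(B,\delta)\le2s_0$. Using fresh randomness, draw $\tilde x_i$ from this coupling conditioned on its first coordinate being $x_i$. Set

$$u_i=\begin{cases}\tilde x_i&\text{if }\|\tilde x_i-x_i\|\le2s_0,\\ x_i&\text{otherwise.}\end{cases}$$

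Write $\tilde X=(\tilde x_1,\dots,\tilde x_m)$ and $U=(u_1,\dots,u_m)$.

**Lemma B.6.**

*(a) $\tilde X\sim\mu^m$ is independent of $W$, and $\operatorname{Leak}(\tilde X)\le1/(2\sqrt K)$. This holds for any choice of couplings of $f_i\mu$ with $\mu$.*

*(b) We always have $\|u_i-x_i\|\le2s_0$, and $\Pr[u_i\ne\tilde x_i]\le4K^{-6}$.*

*(c) $I(U;W)\le5m/K^2$.*

*Proof.* Let $\mathcal F_i=\sigma(W,x_{<i},\tilde x_{<i})$. The points $\tilde x_{<i}$ are generated from $(W,x_{<i})$ and independent randomness. Hence $x_i$ still has density $f_i$ given $\mathcal F_i$, and $\tilde x_i$ has conditional law $\mu$. This proves the first claim of (a).

Since $\tilde X$ is independent of $c$ given $S$, we have $\mathbb E[c\mid\tilde X,Y]=\mathbb E[\mathbb E[c\mid S]\mid\tilde X,Y]$. By (4), this is within $K^{-1/2}$ of

$$\mathbb E\Big[\frac1K\sum_kc_k\ \Big|\ \tilde X,Y\Big]=\mathbb E[c\mid Y].$$

Now (3) gives the rest of (a).

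Lemma B.5 and Markov's inequality give $\Pr[f_i(x_i)>K^{6K}]\le3K^{-6}$. With Lemma B.2 this proves (b).

For (c), let $\rho_i(x)=f_i(x)\Pr[u_i\ne\tilde x_i\mid\mathcal F_i,x_i=x]$. Given $\mathcal F_i$, the density $\psi_i$ of $u_i$ is at most $1+\rho_i$. Thus

$$\psi_i\ln\psi_i\le(1+\rho_i)\ln(1+\rho_i)\le\rho_i\big(1+\ln(1+f_i)\big).$$

The inequalities $1+t^K\le(1+t)^K$ and $\ln(1+t)\le\sqrt t$ give $\ln(1+f_i)\le Kf_i^{1/(2K)}$. By Cauchy–Schwarz, part (b) and Lemma B.5,

$$\mathbb E\!\int\!\psi_i\ln\psi_i\,d\mu\le\mathbb E\Big[\mathbf 1\{u_i\ne\tilde x_i\}\big(1+Kf_i(x_i)^{1/(2K)}\big)\Big]\le\frac{2(1+\sqrt3K)}{K^3}\le\frac5{K^2}.$$

We have $I(U;W)\le\mathbb E\,\mathrm{KL}(\operatorname{law}(U\mid W)\,\|\,\mu^m)$. By the chain rule and convexity of relative entropy, this is at most the sum of the last display over $i$. ∎

### B.4 Hiding the surrogate among decoys

Assume that $m>K^4$. Let $E$ be the event that each label has frequency at least $2/K$ in $Y$. Call $(c,Y)$ *typical* if the frequency of $+1$ in $Y$ is within $1/K$ of its probability under $c$. Chebyshev's inequality gives

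$$\Pr[(c,Y)\text{ is not typical}]\le\frac{K^2}{4m}\le\frac1{4K^2}. \tag{6}$$

Put $\Delta_1=\frac12s(1/(K^4m))+3s_0$.

**Lemma B.7.** *There is a random $Z\in\mathcal X^m$, jointly distributed with $(Y,g,X)$, such that*

$$\big\|\mathbb E[g\mid Z,Y]-\mathbb E[g\mid Y]\big\|_\mu\le K^{-1/2},\qquad \Pr\big[E\text{ and }\max_i\|z_i-x_i\|>\Delta_1\big]\le\frac2K.$$

*Proof.* Given $(c,g,Y)$, the density of $X$ with respect to $\mu^m$ is proportional to

$$\frac{dQ_S}{dQ}(g)\prod_i\frac{1+y_ic(x_i)}2.$$

By (5), changing one $x_i$ changes the first factor by a ratio of at most $e^{2/K}$. Hence the density of $x_i$ given $(c,g,Y,x_{-i})$ is at most $e^{2/K}/\Pr[y_i\mid c]$. This is at most $3K$ when $E$ holds and $(c,Y)$ is typical. Averaging over the later features gives the same bound for the density given $(c,g,Y,x_{<i})$.

We construct the joint law as follows. Draw $Y$. Then draw $K$ independent pairs $(c^j,g^j)$ from the law of $(c,g)$ given $Y$. For $i=1,\dots,m$ in turn, let $\nu_j$ be the conditional law of $x_i$ given

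$$(c,g,Y,x_{<i})=(c^j,g^j,Y,x^j_{<i}).$$

If $E$ holds and every $(c^j,Y)$ is typical, draw $(x_i^1,\dots,x_i^K,z_i)$ by Lemma B.3 with $B=3K$ and $\delta=1/(Km)$. Otherwise draw the $x_i^j\sim\nu_j$ independently and put $z_i=x_i^1$.

For each $j$, the triple $(Y,g^j,X^j)$ has the law of $(Y,g,X)$. Choose an independent uniform index $j^*$, and set $(g,X)=(g^{j^*},X^{j^*})$.

Since $j^*$ is independent of everything constructed before it, $\mathbb E[g\mid Z,Y]=\mathbb E[\frac1K\sum_jg^j\mid Z,Y]$. The first claim follows from (4).

The radius supplied by Lemma B.3 is

$$\frac12s\Big(\frac1{6K^2}\Big)+\frac12s\Big(\frac1{3K^3m}\Big)+s\Big(\frac1{6K}\Big)+s\Big(\frac1{3K^3}\Big)\le\Delta_1.$$

On $E$, it is exceeded only if some $(c^j,Y)$ is not typical or one of the $m$ couplings fails. By (6), this has probability at most $1/(4K)+1/K$. ∎

### B.5 Proof of Theorem 4.1

If $m\le K^4$, publish $U$. By Lemma B.6, the budget is at most $2s_0$ and $\Pr[U\ne\tilde X]\le4/K^2$. The leakage is therefore at most $1/(2\sqrt K)+4/K^2\le\gamma$.

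Now let $m>K^4$. Adjoin $Z$ to the variables of Section B.3 by drawing it, with fresh randomness, from its conditional law given $(Y,g,X)$ in Lemma B.7. Let $\Lambda$ be the resulting conditional law of $Z$ given $(Y,g,U)$.

The protector draws $X^*\sim\Lambda(\cdot\mid Y,g,U)$ with fresh randomness. It publishes $X'=X^*$ if this respects the budget, and $X'=X$ otherwise. None of these steps uses the true concept. By construction,

$$(Y,g,U,X^*)\ \text{ has the same law as }\ (Y,g,U,Z). \tag{7}$$

**Bounding the distortion.** Lemmas B.6(b) and B.7 give

$$\Pr\big[E\text{ and }\max_i\|z_i-u_i\|>\Delta_1+2s_0\big]\le2/K.$$

By (7), the same holds with $x_i^*$ in place of $z_i$. Since $\|u_i-x_i\|\le2s_0$ and $\Delta_1+4s_0=\Delta$, we obtain

$$\Pr[E\text{ and }X'\ne X^*]\le2/K. \tag{8}$$

**Bounding the leakage of $X^*$.** Write $\mathbb E^*$ for conditional expectation given $(X^*,Y)$. Since $X^*$ is independent of $c$ given $S$, inequality (4) gives

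$$\Big\|\mathbb E^*c-\frac1K\sum_k\mathbb E^*c_k\Big\|_\mu\le K^{-1/2}. \tag{9}$$

The law of $(c_k,g,Y)$ is invariant under permutations of $Y$. Given the number of positive labels, $Y$ is thus independent of $(c_k,g)$. It follows that

$$I(Y;c_k\mid g)\le I(Y;c_k,g)\le\ln(m+1)\le\sqrt m\le m/K^2.$$

Also $I(U;c_k\mid g,Y)\le I(U;W)\le5m/K^2$. The pair $(g,c_k)$ has the law of $(g,c)$, so Lemma B.4 applies to it with $V=(Y,U)$. This gives

$$\big\|\mathbb E[c_k\mid g,Y,U]-g\big\|_\mu^2\le\frac{12}K+\frac{24}K=\frac{36}K.$$

Given $(g,Y,U)$, the draw $X^*$ is independent of $c_k$. Hence $\mathbb E^*c_k=\mathbb E^*\mathbb E[c_k\mid g,Y,U]$, and

$$\|\mathbb E^*c_k-\mathbb E^*g\|_\mu\le6K^{-1/2}. \tag{10}$$

By (7) and Lemma B.7,

$$\|\mathbb E^*g-\mathbb E[g\mid Y]\|_\mu\le K^{-1/2}. \tag{11}$$

Together, (9)–(11) place $\mathbb E^*c$ within $8K^{-1/2}$ of a function of $Y$. The closest such function is $\mathbb E[c\mid Y]$. So (3) gives $\operatorname{Leak}(X^*)\le4K^{-1/2}$.

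**Bounding the leakage of $X'$.** Given a learner for $(X',Y)$, define a learner for $(X^*,Y)$ as follows. On $E$ it runs the given learner. Off $E$ it always predicts the majority label of $Y$.

By (8), it loses at most $2/K$ in accuracy on $E$. Off $E$, its error is at most $3/K$ when $(c,Y)$ is typical, so by (6) it loses at most $4/K$ there. Therefore

$$\operatorname{Leak}(X')\le4K^{-1/2}+6/K\le5K^{-1/2}\le\gamma. \qquad ∎$$

## Appendix C. Analysis for Theorem 4.2

Under Assumption 4.1, the budget in Theorem 4.1 is at most

$$\tfrac12\sqrt{2\ln m+8\ln K}+7\sqrt{14K\ln K}\le\sqrt{\tfrac12\ln m}+27\sqrt{K\ln K},$$

where we used $K\ge400$. The hypothesis on $m$ makes this at most $\Delta$. ∎

## Appendix D. Analysis for Theorem 5.1

Choose $A,A'$ with $\mu(A)\ge1/2$, $\mu(A')\ge1/m$ and $\operatorname{dist}(A,A')>2\Delta$. Since $\mu$ has no atoms, we may shrink $A$ so that $\mu(A)=1/2$. Let $c_0$ equal $1$ on $A$ and $-1$ elsewhere, and let $c=\theta c_0$ for a uniform sign $\theta$. The labels are independent of $\theta$, so $\operatorname{Acc}(Y)=1/2$.

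A published point at distance greater than $\Delta$ from $A$ originated outside $A$, so its label is $-\theta$. If the attacker sees such a point, it recovers $c$. Otherwise it guesses at random. Such a point exists whenever some $x_i$ lies in $A'$, which has probability at least $1-1/e$. The leakage is thus at least $(1-1/e)/2>1/4$. ∎

## Appendix E. Analysis for Theorem 5.2

Let $w$ be uniform on $\{\pm d^{-1/2}\}^d$, and let $c=\operatorname{sign}\langle w,\cdot\rangle$. Then $\operatorname{Acc}(Y)=1/2$.

**Lemma E.1.** *If a unit vector $u$ is generated from $S$ and independent randomness, then $\mathbb E\langle w,u\rangle^2\le5m/d$.*

*Proof.* We have $I(w;u)\le I(w;S)=I(w;Y\mid X)\le m\ln2$. For a fixed unit vector $u$, the variable $\sqrt d\langle w,u\rangle$ is $1$-subgaussian, so $\mathbb E\exp(d\langle w,u\rangle^2/4)\le\sqrt2$. The Donsker–Varadhan inequality gives $\frac d4\mathbb E\langle w,u\rangle^2\le(m+\frac12)\ln2$, which implies the claim. ∎

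Define

$$v=\sum_iy_ix_i',\qquad \zeta=\sum_iy_i(x_i'-x_i),\qquad a=\sum_i|\langle w,x_i\rangle|.$$

Then $v=aw+\sqrt m\,\xi+\zeta$, where $\xi$ is a standard Gaussian on $w^\perp$ given $w$. We have $\mathbb Ea=m\sqrt{2/\pi}$, $\mathbb Ea^2\le m^2$ and $\mathbb E\|\zeta\|^2\le m^2\Delta^2$.

**Proof of (a).** Put $q=\lceil30(\Delta+1)\rceil$, so that $\sqrt{md}=mq$. Write $v=\|v\|u$ with $u$ a unit vector, and let $t=\langle w,u\rangle$. The attacker outputs $\operatorname{sign}\langle u,\cdot\rangle$, which has accuracy $\frac12+\frac1\pi\arcsin t$.

Since $\mathbb E(\|\xi\|-\sqrt d)^2\le\mathbb E(\|\xi\|^2-d)^2/d\le2$, the variable $\|v\|-mq$ has root mean square at most $m\Delta+m+\sqrt{2m}\le m(\Delta+3)$. We also have

$$mq\,t=a+\langle w,\zeta\rangle-(\|v\|-mq)\,t.$$

Apply Cauchy–Schwarz to the last two terms, using Lemma E.1 for the direction of $\zeta$ and for $u$. This gives

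$$q\,\mathbb Et\ge\sqrt{2/\pi}-\frac{(2\Delta+3)\sqrt5}q\ge0.57.$$

Moreover, $\mathbb Et^2\le5/q^2\le0.17/q$, and $\arcsin t\ge t-t^2$ on $[-1,1]$. Since $q\le31(\Delta+1)$, the leakage is at least

$$\frac{0.4}{\pi q}\ge\frac1{250(\Delta+1)}. \qquad ∎$$

**Proof of (b).** Each term of $a$ is at most $0.1$ with probability at most $0.08$. If $a\le m/20$, then at least half of the terms are at most $0.1$. Markov's inequality gives $\Pr[a\le m/20]\le0.16$.

Here $\|\zeta\|\le m\Delta$ always holds. By Lemma E.1,

$$\Pr\big[|\langle w,\zeta\rangle|\ge m/20\big]\le2000\Delta^2m/d\le0.05.$$

Thus $\langle w,v\rangle=a+\langle w,\zeta\rangle$ is positive with probability at least $0.79$. By averaging, the same holds conditionally on $w\in\{w_0,-w_0\}$ for some $w_0$.

Take the uniform prior on these two halfspaces. The attacker chooses the one whose normal has positive inner product with $v$. Its accuracy is at least $0.79$, while $\operatorname{Acc}(Y)=1/2$. ∎

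## Appendix F. Analysis for Theorem 5.4

**Proof of (a).** The upper bound is the estimate in Appendix C. For the lower bound, we may assume that $t=\sqrt{2\ln m}-2$ is nonnegative. A standard normal variable exceeds $t$ with probability at least

$$(2\pi)^{-1/2}e^{-(t+1)^2/2}\ge e^{-(t+2)^2/2}=1/m.$$

Two parallel halfspaces therefore show that $s(1/m)\ge t$, and Theorem 5.1 applies. The last claim follows from Theorem 5.2(a), since any $\Delta<\frac1{250\gamma}-1$ leaves leakage above $\gamma$ in a suitable dimension. ∎

**Proof of (b).** Talagrand (1996) showed that any $\nu$ has a coupling with $\mu=N(0,I_d)$ satisfying $\mathbb E\|x-x'\|^2\le2\,\mathrm{KL}(\nu\|\mu)$. Construct $\tilde X$ as in Section B.3 using these couplings, with

$$K=\lceil1/(4\gamma^2)\rceil\le5/(16\gamma^2).$$

By Lemma B.5 and Jensen's inequality, $\mathbb E\ln f_i(x_i)\le K\ln3$. Hence $\mathbb E\|\tilde x_i-x_i\|^2\le2K\ln3\le\gamma^{-2}$.

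By Lemma B.6(a), $\tilde X\sim\mu^m$ is independent of $Y$ and has leakage at most $1/(2\sqrt K)\le\gamma$. Theorem 5.2(a) shows that the order $1/\gamma$ cannot be improved. ∎
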